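# Online Learning of Complex Prediction Problems from Noisy Labels: Tight Bounds for Efficient Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of label noise for polynomial time online learners when each of $T$ trials consists of $k$ binary decisions, and a trial is imperfect if any of them is wrong. The instances are adversarial and separable with margin $\gamma$ in $\mathbb R^n$, and each revealed label is flipped with probability $\eta<1/2$. Let $V=\min\{\gamma^{-2},n\ln(4/\gamma)\}$. With unlimited running time, the expected number of imperfect trials is $V$ up to logarithmic factors. We describe two efficient simultaneous update schemes which together attain $O(\sqrt{VkT})$. We then prove, under the hypergraph planted clique conjecture, that no polynomial time learner improves this bound by a polynomial factor. The results are new already for $k=1$. In particular, halfspaces with random or Massart noise can be learned efficiently from $O(n\ln(4n/\gamma\epsilon)/\epsilon^2)$ examples, and under the same conjecture $\min\{n,\gamma^{-2}\}/\epsilon^{2-o(1)}$ examples are necessary.

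## 1. Introduction

We study how well an efficient online algorithm can make many tied decisions when its feedback is noisy. We give upper and lower bounds that match in the number of trials, the number of decisions per trial, the dimension, and the margin.

Our starting point is the framework of Amit, Shalev-Shwartz and Singer (2008). On each trial the learner receives a block of $k$ instances and must label all of them correctly. Their algorithms compute a separate update for every instance and average the results. The resulting bounds do not depend on $k$, so on separable data a complex prediction costs no more than a binary one. Their experiments also show that averaging copes with label noise much better than updating on the worst constraint. Their analysis, however, charges the competitor for every block that contains a flipped label. At a constant noise rate the bound is thus linear in $T$, and for large blocks it is vacuous. This leaves a basic question. Does complex prediction remain as easy as binary prediction in the presence of noise?

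Existing methods for noisy labels fall into two groups. The first maintains a weight for every hypothesis. It makes almost as few mistakes as in the noise-free case, whatever the value of $k$, but takes exponential time. The second modifies the Perceptron update. It is fast, but its bounds grow polynomially with $T$ and with $1/\gamma$.

Our first result removes the polynomial dependence on $1/\gamma$. We apply a simultaneous multiplicative update to a distribution over linear predictors. Each instance contributes its own factor, measured in units of the average absolute score of that instance. The distribution stays log-concave, so it can be sampled. For fixed $\eta$ the expected number of imperfect trials is $O(\sqrt{kTn\ln(4/\gamma)})$. An additive scheme attains $O(\sqrt{kT}/\gamma)$.

Our second result shows that the better of these two bounds is essentially optimal among all polynomial time learners, linear or not. It is conditional on the hypergraph planted clique conjecture. The answer to the question above is therefore negative, for a purely computational reason. Up to lower order factors, the best efficient bound is the geometric mean of the best unrestricted bound and the total number of labels.

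**Related Work** Ben-David, Pál and Shalev-Shwartz (2009) gave inefficient online learners with logarithmically many mistakes under random noise. Efficient batch learning of halfspaces with random noise goes back to Bylander (1994), Cohen (1997) and Blum et al. (1998). Diakonikolas, Gouleakis and Tzamos (2019) and Chen et al. (2020) extended it to Massart noise, where the flip probability is only bounded by $\eta$. Without a large margin, these methods rely on outlier removal or on the Forster transform (Diakonikolas, Kane and Tzamos, 2021). The latter eliminates $\gamma$ altogether. Their sample bounds are polynomials of higher degree in $n$, and we know of no earlier bound that is nearly linear in $n\ln(1/\gamma)$.

With a large margin, $\tilde O(1/\gamma^2\epsilon^2)$ examples suffice (Diakonikolas et al., 2023a; Chandrasekaran et al., 2024; Diakonikolas and Zarifis, 2024). Diakonikolas et al. (2024) gave an online learner with $O(T^{3/4}/\gamma)$ excess mistakes under Massart noise. Our additive scheme is a block version of the update of Chandrasekaran et al., and we claim little novelty for it. Our multiplicative scheme uses the leaky hinge loss of Diakonikolas, Gouleakis and Tzamos. Dividing this loss by the score of the current predictor is an idea of Chen et al. Log-concave weights were used for efficient online learning by Narayanan and Rakhlin (2010) and by Paes Leme, Podimata and Schneider (2022). The new step is to take the scale from the distribution itself.

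The closest lower bounds are $\tilde\Omega(\gamma^{-1/2}\epsilon^{-2})$ and roughly $\sqrt n/\epsilon^2$ examples (Diakonikolas et al., 2023a,b). They apply to statistical query algorithms and low-degree tests. Ma et al. (2026) exhibit a related gap for drifting targets. We obtain the optimal powers $\gamma^{-2}$ and $n$, by a reduction that covers every efficient algorithm. Planted cliques were used for sample lower bounds by Berthet and Rigollet (2013) and for regret lower bounds by Awasthi et al. (2015). Daniely, Linial and Shalev-Shwartz (2013) proved a computational gap for halfspaces over sparse vectors in the agnostic setting.

We describe the setting in Sec. 2 and a special case of it in Sec. 3. The additive and multiplicative schemes are given in Sec. 4 and Sec. 5, and the latter is analyzed in Sec. 6. Sec. 7 treats Massart noise and batch learning. We prove the lower bounds in Sec. 8 and conclude in Sec. 9.

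## 2. Problem Setting

We write $[k]=\{1,\dots,k\}$, $[a]_+=\max\{0,a\}$ and $\operatorname{sign}(0)=1$. The letter $C$ denotes universal constants.

A unit vector $\boldsymbol\omega^\star\in\mathbb R^n$ is fixed in advance. On trial $t\in[T]$ an adversary, who may see all earlier trials, presents instances $\mathbf x^t_1,\dots,\mathbf x^t_k$ with $\|\mathbf x^t_j\|\le1$ and $|\boldsymbol\omega^\star\cdot\mathbf x^t_j|\ge\gamma$. The true labels are $y^t_j=\operatorname{sign}(\boldsymbol\omega^\star\cdot\mathbf x^t_j)$. The learner predicts $\hat y^t_j\in\{-1,1\}$ for all $j$. It then receives labels $z^t_j$, where $z^t_j=-y^t_j$ with probability $\eta\in(0,1/2)$, independently, and $z^t_j=y^t_j$ otherwise.

Let $\mathcal M^t=\{j:\hat y^t_j\ne y^t_j\}$. Trial $t$ is *imperfect* if $\mathcal M^t\neq\emptyset$. Mistakes are thus measured against the true labels, which the learner never sees. We use the notation

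$$N=kT,\qquad c=1-2\eta,\qquad V_n=n\ln(4/\gamma),\qquad V=\min\{\gamma^{-2},V_n\},\qquad \xi^t_j=z^t_j-c\,y^t_j .$$

Given everything that precedes the flips of trial $t$, the variables $\xi^t_j$ are independent, with mean $0$, variance at most $1$, and absolute value at most $2$.

The learner knows $n,\gamma,k,T$ and $\eta$. It is *efficient* if its running time is polynomial in $n$, $N$, $\ln(1/\gamma)$ and the length of its input. Without this requirement, noise is nearly harmless. The following block version of the bound of Ben-David et al. (2009) is proved in Appendix B.

**Proposition 1** *There is a learner whose expected number of imperfect trials is at most $2c^{-2}\min\{V_n,\ \gamma^{-2}\ln(N+1)\}$.*

## 3. A Derived Problem

In this section we describe the special case from which our lower bounds are built. Fix an integer $s\ge2$ and a hidden set $S\subseteq[m]$. The *hidden set task* is to label each $s$-element set $e\subseteq[m]$ by $+1$ if $e\subseteq S$ and by $-1$ otherwise. A single linear predictor can hold many such tasks, using different coordinates as well as different digits of the same coordinates.

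**Lemma 2** *Let $B=4s+1$, and let $S_{a,i}\subseteq[m]$ for $a\in[g]$ and $i\in[p]$. There are a unit vector $\boldsymbol\omega^\star\in\mathbb R^{gm+1}$ and instances $\mathbf x(a,i,e)$ of norm at most $1$ such that:*

1. *$\boldsymbol\omega^\star\cdot\mathbf x(a,i,e)>0$ if and only if $e\subseteq S_{a,i}$;*
2. *$|\boldsymbol\omega^\star\cdot\mathbf x(a,i,e)|\ge B^{-p}/(6s\sqrt{gm})$;*
3. *$\mathbf x(a,i,e)$ is efficiently computable from $a,i,e$ and $S_{a,1},\dots,S_{a,i-1}$.*

**Proof** Index the coordinates by $[g]\times[m]$ and an extra coordinate $0$. Let $w_0=1$ and $w_{a,u}=\sum_{l=1}^pB^{-l}\mathbf 1[u\in S_{a,l}]$. Let $\mathbf x$ equal $1$ on $\{a\}\times e$, equal $-\theta$ on coordinate $0$, and vanish elsewhere, where

$$\theta=\sum_{l<i}B^{-l}|e\cap S_{a,l}|+(s-\tfrac12)B^{-i}\le\tfrac14 .$$

Then

$$\mathbf w\cdot\mathbf x=B^{-i}\left(|e\cap S_{a,i}|-s+\tfrac12\right)+\sum_{l>i}B^{-l}|e\cap S_{a,l}| .$$

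The last sum lies in $[0,B^{-i}/4]$. Hence $\mathbf w\cdot\mathbf x$ has the required sign and $|\mathbf w\cdot\mathbf x|\ge B^{-p}/4$. Since $\|\mathbf w\|\le\sqrt{2gm}$ and $\|\mathbf x\|\le s$, we may take $\boldsymbol\omega^\star=\mathbf w/\|\mathbf w\|$ and $\mathbf x(a,i,e)=\mathbf x/s$. ■

## 4. Simultaneous Additive Updates

The additive scheme starts at $\boldsymbol\omega^1=\mathbf 0$, predicts $\hat y^t_j=\operatorname{sign}(\boldsymbol\omega^t\cdot\mathbf x^t_j)$, and sets

$$\boldsymbol\omega^{t+1}=\boldsymbol\omega^t+\alpha\,\mathbf g^t,\qquad \mathbf g^t=\sum_{j=1}^k\frac{(z^t_j-c\,\hat y^t_j)\,\mathbf x^t_j}{|\boldsymbol\omega^t\cdot\mathbf x^t_j|+\gamma}.$$

**Theorem 3** *With $\alpha=\min\{\gamma/\sqrt N,\ \gamma^2/2k\}$, the additive scheme satisfies*

$$\mathbb E\sum_t|\mathcal M^t|\le\frac1c\left(\frac{\sqrt N}{\gamma}+\frac{k}{\gamma^2}\right).$$

**Proof** We have $z^t_j-c\hat y^t_j=\xi^t_j+2cy^t_j\mathbf 1[j\in\mathcal M^t]$. For $j\in\mathcal M^t$ we also have $y^t_j(\boldsymbol\omega^\star-\boldsymbol\omega^t)\cdot\mathbf x^t_j\ge\gamma+|\boldsymbol\omega^t\cdot\mathbf x^t_j|$. Taking expectations over the flips of trial $t$ gives

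$$\mathbb E\,\mathbf g^t\cdot(\boldsymbol\omega^\star-\boldsymbol\omega^t)\ge2c|\mathcal M^t|,\qquad \mathbb E\|\mathbf g^t\|^2\le\frac{4ck|\mathcal M^t|+k}{\gamma^2}.$$

Since $\alpha\le\gamma^2/2k$, the expected decrease of $\|\boldsymbol\omega^t-\boldsymbol\omega^\star\|^2$ is at least $2c\alpha|\mathcal M^t|-\alpha^2k/\gamma^2$. Summing over $t$ yields $2c\alpha\,\mathbb E\sum_t|\mathcal M^t|\le1+\alpha^2N/\gamma^2$. Substituting $\alpha$ completes the proof. ■

## 5. Simultaneous Multiplicative Updates

Theorem 3 is useless when the margin is exponentially small. We therefore replace the single predictor by a distribution $\pi_t$ on the unit ball. For an instance $\mathbf x^t_j$ let

$$\mu^t_j=\mathbb E_{\pi_t}[\mathbf w\cdot\mathbf x^t_j],\qquad \sigma^t_j=\mathbb E_{\pi_t}|\mathbf w\cdot\mathbf x^t_j| .$$

The algorithm estimates both quantities by sampling. It predicts with the first, and uses its estimate $\hat\sigma^t_j$ of the second as the unit in which the instance is measured. The loss of a predictor $\mathbf w$ on trial $t$ is

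$$\ell_t(\mathbf w)=\sum_{j=1}^k\left(c\,|v^t_j(\mathbf w)|-z^t_j\,v^t_j(\mathbf w)\right),\qquad v^t_j(\mathbf w)=\frac{\mathbf w\cdot\mathbf x^t_j}{\hat\sigma^t_j}. \tag{1}$$

The scheme is given in Fig. 1.

```
Input:       step size α > 0
Initialize:  π_1 = uniform distribution on the unit ball
For t = 1, 2, ..., T:
    Draw C·N^4 independent samples from π_t; let ω^t be their mean
    Receive x^t_1, ..., x^t_k and predict ŷ^t_j = sign(ω^t · x^t_j)
    For each j, set σ̂^t_j to the sample mean of |w · x^t_j|
    Receive the noisy labels z^t_1, ..., z^t_k
    Update π_{t+1}(w) ∝ π_t(w) exp(−α ℓ_t(w)), with ℓ_t as in Eq. (1)
```

Figure 1: The multiplicative scheme.

Each $\ell_t$ is convex, so each $\pi_t$ is log-concave. We show in Appendix A that the scheme is efficient, and that with probability $1-O(1/N)$ all its estimates satisfy

$$|\hat\sigma^t_j-\sigma^t_j|\le\zeta\sigma^t_j,\qquad|\boldsymbol\omega^t\cdot\mathbf x^t_j-\mu^t_j|\le\zeta\sigma^t_j,\qquad\text{where }\zeta=\tfrac1{10N}. \tag{2}$$

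We analyze an *idealized run*, which samples exactly and substitutes the exact expectations on any trial where Eq. (2) would fail. The two runs can be coupled to coincide with probability $1-O(1/N)$. Their expected numbers of mistakes thus differ by $O(1)$. Appendix A also shows that the losses of the idealized run are bounded, so all expectations below exist.

## 6. Analysis

We use two standard facts about log-concave distributions (Borell, 1974; Lovász and Vempala, 2007). First, a linear function of a log-concave random vector is log-concave. Second, there is a universal constant $b\ge2$ such that every nonzero real log-concave $Y$ satisfies $\mathbb E\exp\big(2|Y|/(b\,\mathbb E|Y|)\big)\le2$. Together with Eq. (2) they give

$$\mathbb E_{\pi_t}\exp(|v^t_j|/b)\le2 . \tag{3}$$

Expanding the exponential shows that if any random variable $Y$ satisfies $\mathbb Ee^{|Y|/a}\le2$, then

$$\mathbb EY^2\le2a^2\qquad\text{and}\qquad\ln\mathbb Ee^{\lambda Y}\le\lambda\,\mathbb EY+\lambda^2a^2\quad\text{for }|\lambda|\le1/a. \tag{4}$$

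Let $L_t=\alpha\sum_{u<t}\ell_u$ and $Z_t=\mathbb E_{\pi_1}e^{-L_t}$. Let $\mathcal B$ be the ball of radius $\gamma/4$ around $\boldsymbol\omega^\star/2$. We first show that $Z_t$ cannot become too small.

**Lemma 4** *For every $t$, $\ 0\le\mathbb E\ln\big(1/\pi_t(\mathcal B)\big)\le V_n+\mathbb E\ln Z_t$.*

**Proof** Every $\mathbf w\in\mathcal B$ satisfies $y^u_j\,\mathbf w\cdot\mathbf x^u_j\ge\gamma/4$. On $\mathcal B$ the loss is therefore the linear function $\ell_u=\sum_j(cy^u_j-z^u_j)v^u_j$. The scales $\hat\sigma^u_j$ are fixed before the flips of trial $u$, so $\mathbb E\,L_t(\boldsymbol\omega^\star/2)\le0$. Since $\pi_1(\mathcal B)=e^{-V_n}$, Jensen's inequality gives

$$\pi_t(\mathcal B)\ge\exp\big(-V_n-L_t(\boldsymbol\omega^\star/2)\big)/Z_t .$$

Taking logarithms and expectations proves the lemma. ■

**Theorem 5** *With $\alpha=\min\{\sqrt{V_n/N},\,1/k\}/(32b^2)$, the multiplicative scheme satisfies*

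$$\mathbb E\sum_t|\mathcal M^t|\le\frac Cc\left(\sqrt{V_nN}+kV_n\right).$$

**Proof** Fix a trial and omit the superscript $t$ from its variables. Define $h_j=[-y_jv_j]_+$ and $Y=\sum_j\xi_jv_j$. Since $|v_j|-y_jv_j=2h_j$, the loss splits into a signal term and a noise term,

$$\ell_t=2c\sum_jh_j-Y .$$

By the Cauchy–Schwarz inequality,

$$\ln\frac{Z_{t+1}}{Z_t}\le\frac12\ln\mathbb E_{\pi_t}e^{-4c\alpha\sum_jh_j}+\frac12\ln\mathbb E_{\pi_t}e^{2\alpha Y}. \tag{5}$$

We bound the signal term by the averaging argument of Amit et al. (2008): the progress of the combined update is at least the average progress of $k$ separate updates. Let $\lambda=4c\alpha k\le1/(8b^2)$. Hölder's inequality gives

$$\ln\mathbb E_{\pi_t}e^{-4c\alpha\sum_jh_j}\le\frac1k\sum_j\ln\mathbb E_{\pi_t}e^{-\lambda h_j}.$$

Every summand is nonpositive because $h_j\ge0$. If $j\in\mathcal M^t$, then Eq. (2) implies $y_j\mu_j\le\zeta\sigma_j$, and so

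$$\mathbb E_{\pi_t}h_j=\frac{\sigma_j-y_j\mu_j}{2\hat\sigma_j}\ge\frac{1-\zeta}{2(1+\zeta)}\ge\frac14 .$$

As $h_j\le|v_j|$, Eq. (3) and Eq. (4) bound the corresponding summand by $-\lambda/4+\lambda^2b^2\le-\lambda/8$. The first term of Eq. (5) is thus at most $-c\alpha|\mathcal M^t|/4$.

We now turn to the noise term. For fixed flips, $Y$ is a linear function of $\mathbf w$. Let $\tau$ be its standard deviation under $\pi_t$. Eq. (4) gives $\operatorname{Var}_{\pi_t}v_j\le2b^2$, so $\tau\le3kb$ and $2\alpha b\tau\le1$. The variable $Y-\mathbb E_{\pi_t}Y$ is log-concave with mean absolute value at most $\tau$. Applying Eq. (4) to it with $a=b\tau$ gives

$$\tfrac12\ln\mathbb E_{\pi_t}e^{2\alpha Y}\le\alpha\,\mathbb E_{\pi_t}Y+2\alpha^2b^2\tau^2 ,$$

which also holds trivially if $\tau=0$. Over the flips, the mean of $\mathbb E_{\pi_t}Y$ is zero, and the mean of $\tau^2$ is at most $\sum_j\operatorname{Var}_{\pi_t}v_j\le2kb^2$.

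Summing Eq. (5) over $t$ and applying Lemma 4, we obtain

$$-V_n\le\mathbb E\ln Z_{T+1}\le-\frac{c\alpha}4\,\mathbb E\sum_t|\mathcal M^t|+4b^4\alpha^2N .$$

Rearranging and substituting $\alpha$ proves the theorem. ■

Choosing the better of the two schemes gives the bound $C(\sqrt{VN}+kV)/c$. If $kV\le T$, then $kV\le\sqrt{VN}$. Otherwise $\sqrt{VN}$ exceeds the number of trials. We thus obtain the following corollary.

**Corollary 6** *There is an efficient learner whose expected number of imperfect trials is at most $C\sqrt{VkT}/(1-2\eta)$.*

## 7. Massart Noise and Batch Learning

In this section $k=1$, and the adversary may choose the flip probability of each label anywhere in $[0,\eta]$. The customary goal in this model is to disagree with the *revealed* labels at a rate close to $\eta$. In the batch version the instances are drawn independently from an arbitrary distribution with margin $\gamma$, and the flip probability is a function of the instance. The error of a classifier is its probability of disagreeing with a fresh noisy label. An efficient batch learner runs in time polynomial in $n$, $1/\epsilon$, $\ln(1/\gamma)$ and the length of an example, and so does its classifier.

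We keep the multiplicative update and randomize the prediction. The learner draws $\hat y^t\in\{-1,1\}$ with mean $\beta_t(\mathbf x^t)=\boldsymbol\omega^t\cdot\mathbf x^t/\hat\sigma^t\in[-1,1]$.

**Theorem 7** *Under Massart noise, the expected number of trials with $\hat y^t\ne z^t$ is at most $\eta T+C\sqrt{V_nT}$. Moreover, for $\epsilon\in(0,1)$ there is an efficient batch learner that uses $Cn\ln(4n/\gamma\epsilon)/\epsilon^2$ examples and, with probability at least $2/3$, returns a classifier with error at most $\eta+\epsilon$.*

**Proof** Lemma 4 remains valid, since now $\mathbb E[z^ty^t]\ge c$ given everything that precedes the flip. Let $q_t=(1-z^t\beta_t(\mathbf x^t))/2$ be the probability that $\hat y^t\ne z^t$. By Eq. (2),

$$\mathbb E_{\pi_t}\ell_t=\frac{c\sigma^t-z^t\mu^t}{\hat\sigma^t}\ge c-z^t\beta_t(\mathbf x^t)-3\zeta=2(q_t-\eta)-3\zeta .$$

Since $|\ell_t|\le2|v^t|$, Eq. (4) gives $\ln(Z_{t+1}/Z_t)\le-\alpha\mathbb E_{\pi_t}\ell_t+4\alpha^2b^2$. Hence every idealized run satisfies

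$$\sum_t(q_t-\eta)\le\frac{-\ln Z_{T+1}}{2\alpha}+2b^2\alpha T+1. \tag{6}$$

The first claim is trivial if $V_n>T$. Otherwise it follows from Eq. (6) and Lemma 4, with $\alpha$ as in Theorem 5.

For the second claim we need a bound on $-\ln Z_{T+1}$ that holds with high probability. Let $V'=n\ln(4T/\gamma)$. For $T$ of the stated order we can ensure $V'\le\epsilon^2T/C'$, for any desired constant $C'\ge1$. Set $\alpha=\sqrt{V'/T}/(32b^2)$.

On $\mathcal B$ we have $|v^t|\ge\gamma/(4\hat\sigma^t)$, so Eq. (3) gives $\pi_t(\mathcal B)\le2\exp(-\gamma/(4b\hat\sigma^t))$. Eq. (3) also gives $Z_{t+1}\le2Z_t$. Lemma 4 therefore implies

$$\mathbb E[1/\hat\sigma^t]\le4b(V_n+T+1)/\gamma .$$

The Lipschitz constant of $L_{T+1}$ is at most $\sum_t1/\hat\sigma^t$. By Markov's inequality, with probability at least $0.9$ it is at most $\Lambda=40bT(V_n+T+1)/\gamma$. Since $L_{T+1}(\mathbf 0)=0$, integrating over the ball of radius $1/\Lambda$ then gives

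$$-\ln Z_{T+1}\le1+n\ln\Lambda\le CV' .$$

By Eq. (6), the actual run satisfies $\frac1T\sum_tq_t\le\eta+\epsilon/3$ with probability at least $0.85$.

In the actual run the function $\beta_t(\cdot)$ is determined by samples drawn before example $t$. The conditional mean of $q_t$ is thus the error of the randomized classifier $\beta_t$. By Azuma's inequality, with total probability at least $0.8$ the randomized classifier $\bar\beta=\frac1T\sum_t\beta_t$ has error at most $\eta+2\epsilon/3$. This error is the average, over uniform $\theta\in[-1,1]$, of the error of $\operatorname{sign}(\bar\beta(\mathbf x)-\theta)$. These classifiers form a class of VC dimension at most one. Selecting $\theta$ on $O(1/\epsilon^2)$ fresh examples completes the proof. ■

## 8. Lower Bounds

A random $s$-uniform hypergraph contains each $s$-element set of vertices independently with probability $1/2$. To plant a clique, one chooses a random set of vertices and adds all of its $s$-element subsets. We use the following assumption.

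**Assumption (HPC)** *Fix $s\ge2$, $\kappa\in(0,1/2)$ and a randomized polynomial time algorithm. Give the algorithm a random $s$-uniform hypergraph on $m$ vertices with a planted clique of size $\lceil m^{1/2-\kappa}\rceil$. For all large $m$, the probability that it outputs a clique with at least $3\log_2m$ vertices is less than $1/2$.*

Without planting, such a clique exists with probability $o(1)$. The assumption thus follows from the hypergraph planted clique conjecture, which states that efficient tests for the presence of the clique have vanishing advantage (see Zhang and Xia, 2018; Brennan and Bresler, 2020).

Throughout this section $\eta\in(0,1/2)$ is a fixed rational number, and asymptotic notation hides constants that depend on $\eta$ and $s$. Consider the hidden set task with $|S|=K$, and let $P=\binom Ks$ be the number of positive sets. We call a collection of $s$-element sets *good* if at least $P/4$ of its members, and at least half of its members, are contained in $S$.

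**Lemma 8** *Assume HPC and fix $s\ge5$ and $J\ge1$. There is an efficiently computable $K=\Theta(m^{1/2-1/s})$, so that $P=\Theta(m^{s/2-1})$, with the following property. Let $S$ be a uniform $K$-element subset of $[m]$. Suppose that a polynomial time algorithm receives $J$ independent noisy labels of every $s$-element set and outputs a list of collections. For all large $m$, the probability that the list contains a good collection is less than $0.6$.*

**Proof** Choose an integer $q_0$ with $2^{-q_0}\le\eta$. Let $q=q_0J$, $m'=m+q$ and $K=\lceil (m')^{1/2-1/s}\rceil-q$. Suppose that some algorithm succeeds with probability $0.6$ for infinitely many $m$. We use it to find cliques in an $(s+1)$-uniform hypergraph on $m'$ vertices with a planted clique of size $K+q$.

We perform the following steps for every tuple $u_1,\dots,u_q$ of distinct vertices. There are polynomially many tuples, so it suffices to analyze a uniformly random tuple inside the clique. Identify the other vertices with $[m]$. The rest of the clique is then a uniform $K$-element set $S\subseteq[m]$.

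We first simulate the labels. For each $s$-element set $e\subseteq[m]$, the hyperedges $e\cup\{u_l\}$ provide $q$ bits. If $e\subseteq S$ these bits all equal $1$. The bits of all other sets are independent and fair. Split the bits of $e$ into $J$ groups of size $q_0$. For each group, output $+1$ with probability $1-\eta$ if all its bits equal $1$, and with probability $\rho$ otherwise, where $\rho\in[0,1]$ solves

$$2^{-q_0}(1-\eta)+(1-2^{-q_0})\rho=\eta .$$

This produces independent labels with noise rate $\eta$, and we run the algorithm on them.

Next we extract a clique. Let $l=\lceil3\log_2m'\rceil$. From each collection in the list we draw $l$ random members and test whether their union is a clique with at least $l$ vertices. If the collection is good, then with probability at least $2^{-l}\ge(m')^{-3}/2$ all the draws lie in $S$. Conditioned on this event, a given draw is contained in the union of the earlier ones with probability at most $4(sl)^s/P=o(1/l)$. So with conditional probability $1-o(1)$ every draw adds a vertex, and the test succeeds.

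Repeating the experiment $(m')^4$ times finds the required clique with total probability $0.6-o(1)$. This contradicts HPC. ■

We can now show that Corollary 6 is tight. In the theorem below, the condition $kV\le T$ says that $\sqrt{VN}$ does not exceed the number of trials. The condition $V\le N^{1-\delta}$ says that it is polynomially larger than $V$.

**Theorem 9** *Assume HPC. Fix $\delta\in(0,1)$ and an efficient learner. Let $N=kT$ be sufficiently large, let $\gamma$ be a power of $1/2$, and suppose that*

$$\min\{n,\gamma^{-2}\}\ge N^\delta,\qquad\max\{n,\ln(1/\gamma)\}\le N^{1/\delta},\qquad V\le\min\{T/k,\ N^{1-\delta}\}.$$

*Then there is a sequence of blocks, fixed in advance, on which the expected number of imperfect trials is at least $N^{-\delta}\sqrt{VkT}$.*

**Proof** Let $s=\lceil5/\delta\rceil$, $d=\min\{n,\gamma^{-2}\}$, and

$$m=\lfloor(N/V)^{1/s}\rfloor,\qquad g=\lfloor d/m^2\rfloor,\qquad r=\lfloor V/m^3\rfloor .$$

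Then $N^{\delta/s}/2\le m\le N^{1/s}$ and $V\ge d\ge N^\delta\ge m^5$. Take $K$ and $P$ from Lemma 8 with $J=1$.

We begin by packing $r$ hidden set tasks into one predictor. Let $p$ be the largest integer with $B^p\le\sqrt m/(6s\gamma\sqrt d)$. Since $gm\le d/m$, Lemma 2 provides margin at least $\gamma$ in dimension at most $n$. As $\gamma\sqrt d\le1$, for large $m$ we have

$$p\ln B\ge1+\ln\big(1/(\gamma\sqrt d)\big)\ge1 .$$

If $d=\gamma^{-2}$, then $V\le d$. If $d=n$, then $V\le d\ln(4\sqrt d)+d\ln(1/(\gamma\sqrt d))$. In both cases, for large $N$,

$$V\le dp\ln B\,\ln(4N)\le gp\,m^3 .$$

Hence $r\le gp$. We choose the first $r$ sets $S_{a,i}$, in lexicographic order, to be independent uniform $K$-element sets, and leave the others empty.

The sequence consists of $r$ phases, one for each hidden set, in the same order. In phase $(a,i)$ we shuffle the $\binom ms$ instances $\mathbf x(a,i,e)$, cut them into blocks of size $k$, and discard the remainder. This uses at most $rm^s/k\le T$ trials. The remaining trials are filled with the unit vector of coordinate $0$, whose margin is at least $\gamma$.

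We claim that, averaged over this random sequence, the expected number of imperfect trials is at least $rP/40$. The claim proves the theorem, because for large $N$

$$rP/40=\Omega(Vm^{s/2-4})=\Omega(m^{-4}\sqrt{VN})\ge m^{-5}\sqrt{VN}\ge N^{-\delta}\sqrt{VN}.$$

Suppose that the claim fails. Given noisy labels for an unknown set $S$, we pick a phase uniformly at random and let $S$ be its hidden set. We generate the hidden sets and noisy labels of the earlier phases ourselves. By the third part of Lemma 2, we can also compute the instances of the chosen phase. We run the learner until the end of that phase and stop. Later instances may depend on $S$, but we never need them. The learner's view has exactly the distribution described above. By Markov's inequality, with probability at least $0.9$ it has at most $P/4$ imperfect trials in the chosen phase.

We output the collection $F$ of all sets $e$ in that phase which are the *only* member of their block predicted to be positive. To see that $F$ is good, call a positive set *isolated* if it is not discarded and shares its block with no other positive set. Since $k\le\sqrt{N/V}<(m+1)^{s/2}$, a positive set fails to be isolated with probability $O(kP/m^s)=O(1/m)$. With probability $1-o(1)$ there are thus at least $P/2$ isolated sets. Each of them enters $F$ unless its trial is imperfect, so $F$ contains at least $P/4$ positive sets. Each negative set in $F$ comes from a different imperfect trial, so $F$ contains at most $P/4$ negative sets. Therefore $F$ is good with probability $0.9-o(1)$.

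Only polynomially many admissible tuples $(n,\gamma,k,T)$ lead to a given $m$, and each simulation can be cut off after time polynomial in $m$. We run all of them and output the resulting list. If the claim failed for arbitrarily large $N$, this procedure would contradict Lemma 8. ■

The construction with a single digit yields a lower bound for batch learning. Random noise is a special case of Massart noise, so the bound applies to both models.

**Theorem 10** *Assume HPC and fix $\delta\in(0,1)$. Fix an efficient batch learner that, under random noise of rate $\eta$, attains error at most $\eta+\epsilon$ with probability at least $2/3$. Let $\epsilon$ and $\gamma$ be powers of $1/2$, with $\epsilon$ sufficiently small, and suppose that $d=\min\{n,\gamma^{-2}\}\ge\epsilon^{-\delta}$ and $\max\{n,\ln(1/\gamma)\}\le\epsilon^{-1/\delta}$. Then the learner uses more than $d/\epsilon^{2-\delta}$ examples.*

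**Proof** Let $s=\lceil16/\delta\rceil$, $m=\lfloor\epsilon^{-2/(s+4)}\rfloor$ and $g=\lfloor d/m^2\rfloor\ge1$. Take $K$ from Lemma 8 with $J=s$. Apply Lemma 2 with $p=1$ to $g$ independent uniform $K$-element sets. For large $m$ the margin is at least $\gamma$ and the dimension is at most $n$. The instances do not depend on the hidden sets, and we use the uniform distribution over them.

Suppose that the number of examples is at most

$$d/\epsilon^{2-\delta}\le2gm^2(m+1)^{(s+4)(1-\delta/2)}=O(gm^{s-2}).$$

Each instance then appears $O(m^{-2})$ times in expectation. We place the unknown set $S$ in a uniformly random group $a$ and generate the other sets ourselves. By the union bound, with probability $1-o(1)$ no instance of group $a$ appears more than $s$ times. The labels supplied in Lemma 8 thus suffice to simulate the sample.

A classifier with error at most $\eta+\epsilon$ mislabels at most an $\epsilon/c$ fraction of the instances, relative to their true labels. Under the exact sampling distribution, $a$ is independent of the hidden sets and of the sample. By Markov's inequality, with probability $2/3-o(1)$ the number of mislabeled instances in group $a$ is at most

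$$\sqrt m\cdot\frac\epsilon c\binom ms=O(m^{s/2-3/2})=o(P).$$

The sets predicted to be positive in that group then form a good collection. Enumerating the admissible parameters, as in the proof of Theorem 9, contradicts Lemma 8. ■

## 9. Discussion

On separable data, the number of imperfect trials need not depend on the number of decisions per trial. We showed that this property survives random label noise statistically and, assuming HPC, fails computationally. Efficient learners pay $\sqrt{VkT}$ up to lower order factors. This rate is attained by schemes that treat each decision separately and then combine the updates. No efficient joint optimization over the block can be polynomially better in the worst case.

For batch learning, Theorem 10 shows that the known $\tilde O(1/\gamma^2\epsilon^2)$ algorithms are essentially optimal in high dimension. Theorems 7 and 10 identify $n/\epsilon^2$ as the corresponding rate in low dimension.

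Some gaps remain. The lower bounds use hypergraphs of large constant order, and we do not know how to derive them from the planted clique conjecture for graphs. They lose an arbitrarily small power of $kT$ or $\epsilon$, and they do not address the dependence on $\eta$. The factor $\ln(1/\gamma)$ is necessary online by Theorem 9, but we have not shown that it is necessary in the batch setting. Finally, the multiplicative scheme relies on log-concave sampling, and it would be useful to attain its bound at a cost closer to that of the additive scheme.

## Appendix A. Implementation of the multiplicative scheme

We use the following consequence of the rounding and sampling algorithms of Lovász and Vempala (2007). Let $L$ be convex and $\Lambda$-Lipschitz on the unit ball, and given by an evaluation oracle. Then the density proportional to $e^{-L}$ can be sampled to total variation error $\nu$ in time polynomial in $n$, $\ln(2+\Lambda)$ and $1/\nu$. It therefore suffices to control the Lipschitz constant $\Lambda_t$ of $L_t$.

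Let $\mathbf x$ be a unit vector and let $\rho=1/(4(\Lambda_t+n))$. Let $A$ be the part of the ball where $|\mathbf w\cdot\mathbf x|\le\rho/4$. The map $\mathbf w\mapsto(1-\rho)\mathbf w+\rho\mathbf x$ sends $A$ to a subset of the ball that is disjoint from $A$, and it moves each point by at most $2\rho$. The image has mass at least

$$e^{-2\Lambda_t\rho}(1-\rho)^n\,\pi_t(A)\ge\pi_t(A)/2 .$$

Hence $\pi_t(A)\le2/3$ and $\mathbb E_{\pi_t}|\mathbf w\cdot\mathbf x|\ge\rho/12$. Under Eq. (2) it follows that $\|\mathbf x^t_j\|/\hat\sigma^t_j\le96(\Lambda_t+n)$. Since $\alpha k\le1/32$,

$$\Lambda_{t+1}+n\le(1+192\alpha k)(\Lambda_t+n)\le7(\Lambda_t+n).$$

In the idealized run we thus always have $\Lambda_t\le7^tn$. The losses are bounded and sampling takes polynomial time. If the actual run ever exceeds these bounds, it stops updating.

It remains to verify Eq. (2). By log-concavity and Eq. (4), $\mathbb E_{\pi_t}(\mathbf w\cdot\mathbf x^t_j)^2\le b^2(\sigma^t_j)^2$. The samples of trial $t$ are independent of its block, given the past. With $CN^4$ samples, Chebyshev's inequality shows that each inequality in Eq. (2) fails with probability at most $1/N^2$. Taking $\nu=1/(CN^6)$ and a union bound gives total failure probability $O(1/N)$.

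## Appendix B. Proof of Proposition 1

We use a prior over experts under which the experts that predict all true labels correctly have mass at least $e^{-D}$. The uniform distribution on the unit ball gives $D=V_n$. Alternatively, consider one expert for each set of at most $\gamma^{-2}$ of the $N$ positions. The expert runs the Perceptron through the instances in order, and it reverses the prediction and updates exactly at those positions. By the Perceptron mistake bound one of these experts is perfect, so $D=\gamma^{-2}\ln(N+1)$ suffices.

The learner multiplies the weight of an expert by $\theta=\sqrt{\eta/(1-\eta)}$ for each disagreement with a revealed label. On each trial it follows an expert drawn in proportion to the weights. Let $p_t$ be the probability that this expert is imperfect on trial $t$.

For the analysis, divide all weights by $\theta$ whenever a label is flipped, and let $W_t$ be the resulting total weight. Perfect experts keep their initial weight, so $W_{T+1}\ge e^{-D}$. Each wrong decision of an expert multiplies its weight by an independent factor with mean

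$$(1-\eta)\theta+\eta/\theta=\sqrt{1-c^2}\le1-c^2/2 .$$

By Jensen's inequality, the conditional mean of $\ln(W_{t+1}/W_t)$ is at most $-p_tc^2/2$. Summing over $t$ gives $\mathbb E\sum_tp_t\le2D/c^2$. ■
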